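# How Nostalgic Must Adam Be? A sharp threshold on the weights of past gradients for generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods scale each coordinate by a weighted average of past squared gradients. Huang, Wang and Dong [2018] proposed Nostalgic Adam (NosAdam), which weighs old gradients more, for example by giving the $k$-th gradient weight $k^{-\gamma}$. Their regret bound shows no advantage over equal weights. We prove that the weights decide whether the method generalizes. We consider smooth convex learning from $n$ examples, with polylogarithmically many passes and learning rates within a constant factor of those of SGD. Up to logarithms, NosAdam attains the optimal dimension-free excess risk $n^{-1/2}$ **if and only if $\gamma\ge 5/4$**. It attains some polynomial rate if and only if $\gamma>1$. Between these thresholds, the exact rate on realizable problems is $n^{-2(\gamma-1)}$, a special case of a law for general weights. For $\gamma<1$, and for Adam, the test loss can stay constant while the training loss tends to zero.

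## 1 Introduction

Many optimizers used in deep learning take the form

$$x_{t+1}=x_t-\frac{\alpha}{\sqrt t}\,\frac{m_t}{\sqrt{v_t+\epsilon}},\qquad v_t=\sum_{k=1}^t\frac{b_k}{B_t}\,g_k^2,\qquad B_t=\sum_{k=1}^t b_k. \tag{1}$$

Here $g_k$ is a stochastic gradient, $m_t$ is a momentum term, and vector operations are element-wise. Adam [Kingma and Ba, 2015] uses exponentially increasing weights $b_k$. AdaGrad [Duchi et al., 2011] and AdamNC [Reddi et al., 2018] use equal weights.

Huang et al. [2018] argued that the weights should decrease, because this makes $v_t$ more stable. Their main example, NosAdam-HH, has $b_k=k^{-\gamma}$. However, their $O(\sqrt T)$ regret bound is already achieved by equal weights. It does not tell us whether weighing the past more is ever necessary, or how much more is enough.

We answer both questions by studying the test loss when the training data are reused. On smooth convex losses, multi-pass SGD generalizes because its steps do not expand distances [Hardt et al., 2016]. In (1), the iterate influences the learning rates, which in turn influence the iterate. The weights set the strength of this feedback. The table gives the resulting worst-case excess risk after polylogarithmically many passes. The last two rows omit logarithmic factors.

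| Weights | All problems | Realizable problems |
|---|---|---|
| Adam, or $0\le\gamma<1$ | $\Omega(1)$ | $\Omega(1)$ |
| $\gamma=1$ | $\Omega(1/\log^2 n)$ | $\Omega(1/\log^2 n)$ |
| $1<\gamma<5/4$ | between $n^{-2(\gamma-1)}$ and $n^{-(\gamma-1)}$ | $n^{-2(\gamma-1)}$ |
| $\gamma\ge5/4$ | $n^{-1/2}$ | $n^{-1/2}$ |

We make three contributions.

- For every monotone schedule, we prove a lower bound in terms of the weight given to late gradients. It holds even if every learning rate stays within one percent of that of SGD.
- We prove that NosAdam with $\gamma>5/4$ satisfies the standard excess risk bound of SGD, for any fixed momentum, any dimension and any number of passes.
- For regular summable weights, we show that the worst-case risk on realizable problems is $(nb_n)^2+n^{-1/2}$, up to logarithms.

## 2 Related Work

**Weights of past gradients** Reddi et al. [2018] showed that Adam can diverge and proposed long-term memory as a remedy. Other weightings were studied by Huang et al. [2018], Zou et al. [2019] and Orvieto et al. [2019]. An and Huo [2026] study how fast a preconditioner must stabilize to preserve the Polyak–Ruppert central limit theorem. These results do not concern overfitting to a reused sample.

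**Stability** Stability implies generalization [Bousquet and Elisseeff, 2002]. On smooth convex losses, SGD is stable [Hardt et al., 2016], while Nesterov's method can be exponentially unstable [Attia and Koren, 2021]. The closest work on adaptive methods is Nguyen et al. [2022], whose stability bounds improve as $\beta_2\to1$. They allow nonconvex losses, but use no momentum and steps of order $1/t$, which are too small to give a polynomial rate on general convex problems. Lei [2023] treats AdaGrad with a scalar step size, and Vary et al. [2026] treat multi-pass SGD with a fixed preconditioner.

**Overfitting in convex learning** Empirical risk minimizers can overfit in high dimension [Shalev-Shwartz et al., 2010; Feldman, 2016]. On nonsmooth losses, so can gradient descent [Amir et al., 2021] and multi-pass SGD [Vansover-Hager et al., 2025]. We borrow their plan of memorizing the sample and then moving to a point that only unseen examples penalize. Our penalty is a smoothed variant of Feldman's. Wilson et al. [2017] gave a problem on which adaptive methods select a worse solution than SGD, but it does not distinguish between weightings. Gradient methods have been made to simulate circuits with ordered data [Chatziafratis et al., 2019] and with neural networks [Abbe and Sandon, 2020]. Our construction computes through the adaptive learning rates.

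## 3 Algorithm

We write $\theta_t=1-\beta_{2,t}\in[0,1]$ for the weight of the newest squared gradient. The schedule $(\theta_t)$ does not depend on the data.

**Algorithm 1** Multi-pass NosAdam

> **Input:** sample $S=(z_1,\dots,z_n)$, and $x_1=m_0=v_0=0$
> **for** $t=1$ **to** $T$ **do**
> &emsp;draw $i_t$ uniformly from $\{1,\dots,n\}$, independently
> &emsp;$g_t=\nabla f(x_t;z_{i_t})$
> &emsp;$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
> &emsp;$v_t=(1-\theta_t)v_{t-1}+\theta_tg_t^2$
> &emsp;$x_{t+1}=x_t-\alpha t^{-1/2}\,m_t/\sqrt{v_t+\epsilon}$
> **end for**

NosAdam is the case $\theta_t=b_t/B_t$. Adam without bias correction is $\theta_t\equiv1-\beta_2\in(0,1)$, and momentum SGD is $\theta_t\equiv0$.

Put $\alpha=\eta\sqrt\epsilon$. The update becomes

$$x_{t+1}=x_t-\eta_tP_tm_t,\qquad \eta_t=\frac{\eta}{\sqrt t},\qquad P_t=\operatorname{diag}p(v_t),\qquad p(v)=(1+v/\epsilon)^{-1/2}.$$

Let $A_t=\sum_{k<t}\eta_k$ and $A=A_{T+1}$, so that $\eta\sqrt T\le A\le2\eta\sqrt T$. The output $\hat x$ is either the last iterate $x_T$ or the average $\bar x_T=A^{-1}\sum_{t\le T}\eta_tx_t$.

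The exponent $5/4$ has a simple heuristic explanation. Consider two runs between times $t$ and $2t$. A relative difference $U$ in their learning rates can separate the iterates by $\sqrt t\,U$. Convexity and smoothness then limit the typical difference of their gradients to $t^{1/4}U$. These gradients enter $v$ with total weight $t\theta_t$. The feedback therefore multiplies $U$ by at most about $t^{5/4}\theta_t$.

## 4 Generalization Analysis

The examples are i.i.d. Let $F(x)=\mathbb E_zf(x;z)$ and $F_S(x)=\frac1n\sum_if(x;z_i)$. Fix arbitrary constants $\eta>0$, $\rho>0$ and $\beta_1\in[0,1)$. A problem on $\mathbb R^d$, together with a value $\epsilon>0$, is *admissible* if:

1. every $f(\cdot;z)$ is convex and 1-Lipschitz, and has a 1-Lipschitz gradient, in the Euclidean norm;
2. $F$ has a minimizer $x^*$ with $\|x^*\|\le1$;
3. $\|\nabla f(x;z)\|_\infty^2\le\rho\epsilon$ for all $x$ and $z$.

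It is *realizable* if also $f\ge0$ and $F(x^*)=0$. By condition 3, the diagonal entries of $P_t$ lie in $[(1+\rho)^{-1/2},1]$.

Let $\mathcal E$ be the supremum of $\mathbb EF(\hat x)-F(x^*)$ over all admissible problems, with $d$ and $\epsilon$ arbitrary. Let $\mathcal E_0$ be the supremum over realizable ones. Constants $c,C>0$ may depend on $\eta,\rho,\beta_1$ and on the fixed parameters of a statement, but never on $n,T,d,\epsilon$. A tilde on $O$ or $\Theta$ hides powers of $\log n$.

**Theorem 1** (Late gradients cause overfitting)**.** *Let $\theta_t$ be non-increasing with $\theta_2<1$, and put $\tau=\min\{1,T\theta_T\}$. There are $c,C$, depending only on $\eta,\rho,\beta_1,\theta_2$, such that the following holds whenever*

$$n\ge C,\qquad T\ge Cn\log n,\qquad \tau\ge CT^{-1/4}\log^3T .$$

*There is a realizable admissible problem with $d\le CnT^4$ on which, with probability at least $1/2$,*

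$$F_S(\hat x)\le C/\sqrt T\qquad\text{and}\qquad F(\hat x)\ge c\,\tau^2 .$$

**Theorem 2** (Generalization of NosAdam)**.** *Let $T\ge n\ge2$, and suppose that*

$$\theta_t\le K/t\ \text{ for all }t,\qquad \sum_t\theta_t\le K. \tag{2}$$

*(a) If $\theta_t\le Kt^{-\gamma}$ for $t>n/2$, with $\gamma>5/4$, then the average iterate satisfies*

$$\mathcal E\le C\left(\frac{\log T}{\sqrt T}+\frac{\sqrt T}{n}\right).$$

*For $\gamma=5/4$ this holds with an extra factor $(T/n)^C$. In both cases the last iterate costs a further factor $\log T$.*

*(b) Let $T\le n\log^kn$ for a fixed $k$, and put $\bar\tau=\max_{n/2<t\le T}t\theta_t$. Then*

$$\mathcal E=\tilde O(\bar\tau+n^{-1/2}),\qquad \mathcal E_0=\tilde O(\bar\tau^2+n^{-1/2}).$$

**Remark:** Huang et al. [2018] observe that Adam behaves like momentum SGD once $v_t$ is small compared with $\epsilon$. For generalization, no fixed ratio is small enough. With $\rho=0.02$, all of Adam's learning rates are within one percent of those of SGD. Yet Theorem 1 gives Adam constant risk, while Theorem 2(a) applies to momentum SGD on the same problem.

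**Corollary 1** (The law for the weights)**.** *Let $n\log^2n\le T\le n\log^kn$ for a fixed $k$, and let $n$ be large. If the weights $b_t>0$ are non-increasing and summable, and $\inf_tb_{2t}/b_t>0$, then*

$$\mathcal E_0=\tilde\Theta\big((nb_n)^2+n^{-1/2}\big).$$

*All entries of the table in Section 1 hold. In particular, NosAdam-HH satisfies $\mathcal E=\tilde O(n^{-1/2})$ if and only if $\gamma\ge5/4$.*

*Proof.* Consider the one-dimensional loss $f(x)=\psi(1-x)/(4A)$ with $\epsilon=1/\rho$, where $\psi$ is the smoothed hinge of Appendix A. All iterates lie in $[0,1/4]$. Hence $\mathcal E\ge\mathcal E_0\ge c/\sqrt T$ for every schedule.

For the stated weights, $\theta_t$ is non-increasing, is of order $b_t$, and satisfies (2). Both $\tau$ and $\bar\tau$ are $\tilde\Theta(nb_n)$. Theorem 2(b) gives the upper bound. Theorem 1 gives the lower bound unless $\tau^2=\tilde O(n^{-1/2})$, in which case the one-dimensional example does.

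For NosAdam-HH, $T\theta_T$ has order $1$, $1/\log T$ or $T^{1-\gamma}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. For Adam, $\tau=1$. The table now follows from the two theorems. □

## 5 Conclusions

When data are reused in smooth convex learning, weighing the past more is necessary for NosAdam to generalize as well as SGD. For hyper-harmonic weights, the required exponent is exactly $5/4$.

These are worst-case results with $\epsilon>0$ and a fixed ratio $\rho$, and the hard problem is artificial and high-dimensional. We do not treat $\epsilon=0$. For non-realizable problems with $1<\gamma<5/4$, the exponent of the rate is determined only within a factor of two.

# Appendix

Notation introduced in either appendix is local to it.

## A Overfitting: proof of Theorem 1

We construct a loss on which the algorithm records its sample and then computes an error-correcting code of that record. The basic device is a pair of coordinates that move at the same speed as a reference coordinate. Switching on gradient noise in the pair lowers its learning rate, so it falls behind. This lag serves as one bit, and it can switch off the noise in other pairs.

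Throughout, $n$ is large. We first build an unnormalized loss $\tilde f$ whose partial derivatives are bounded by 2. We run the algorithm on it with $\epsilon=4/\rho$ and an arbitrary fixed $\eta$, and rescale at the end. Put $M=T^2$.

**Lemma 1.** *There is a circuit of NOR gates with input $\sigma\in\{0,1\}^{2n}$ and $N$ output gates, where $nM\le N\le4nM$. It has $O(N)$ gates and depth $H=O(\log T)$. Each gate has one or two predecessors, each node has at most two successors, and output gates have none. Its output $\Phi(\sigma)\in\{0,1\}^N$ and the vector $\omega(\sigma)=4\Phi(\sigma)-3\cdot\mathbf 1$ satisfy*

$$\langle\omega(\sigma),\Phi(\sigma)\rangle=N/2,\qquad \langle\omega(\sigma'),\Phi(\sigma)\rangle\le0\ \ (\sigma'\ne\sigma),\qquad\langle\omega(\sigma),\mathbf 1\rangle<0. \tag{3}$$

*Proof.* By the Gilbert–Varshamov bound [Varshamov, 1957], there is a binary linear code of dimension $2n$, length $O(n)$ and relative distance at least $1/4$. Append the complement of each bit. Every bit is a parity or its negation, so the code has a NOR circuit of size $O(n^2)$ and depth $O(\log n)$. Trees of one-input gates reduce the fan-out to two.

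Copy all output bits equally often, using binary trees of even depth, until there are at least $nM$ outputs. Each $\Phi(\sigma)$ has exactly $N/2$ ones, and distinct codewords share at most $3N/8$ ones. This gives (3). □

**One coordinate.** For a scalar sequence $g=(g_t)$ with $|g_t|\le2$, let $X_t[g]=-\sum_{k<t}\eta_kp(v_k)m_k$ be the position of a coordinate that receives these gradients. If two such sequences differ by at most $\nu$ at each step, their momenta differ by at most $\nu$ and their second moments by at most $4\nu$. Since $|p'|\le1/(2\epsilon)$,

$$|X_t[g]-X_t[g']|\le(1+\rho)\nu A. \tag{4}$$

If all $g_t\le0$, then $X_t[g]$ is non-decreasing. In that case, at each step with $g_t=-1$ it grows by at least

$$h=(1-\beta_1)(1+\rho)^{-1/2}\eta_T.$$

Let $\tilde c(t)=X_t[-1]$, the position under the constant gradient $-1$.

**Parameters.** Set

$$\delta=200^{-2},\qquad I=\Big\lfloor\frac{\delta T}{4H+4}\Big\rfloor,\qquad t_l=\lceil\delta T\rceil+3Il,\qquad L=2A+1,$$

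$$\lambda=\frac3{Ih},\qquad\kappa=\big(7(1+\rho)A\big)^{-1/2},\qquad K_1=2(1+\rho),\qquad\mu=c_2\tau .$$

The constant $c_2\le1/2$ is chosen later. For large $T$ we have $t_{H+1}\le2\delta T$, $\lambda A\le C\log T$ and $\lambda\le\kappa\le1/2$.

**Coordinates.** There are three kinds.

- Each input node $j$ has coordinates $r_{j,1},\dots,r_{j,M}$. Put $u_j=M^{-1/2}\sum_kr_{j,k}$.
- Each gate $a$ has a clock $c_a$, a reference $y_a$, and twins $y_a^+,y_a^-$. Put $u_a=y_a-(y_a^++y_a^-)/2$ and $w_a=y_a^+-y_a^-$.
- Each output gate $a$ also has coordinates $o_{a,1},\dots,o_{a,M}$. Put $o_a=M^{-1/2}\sum_ko_{a,k}$ and $o=(o_a)\in\mathbb R^N$.

Let $l(a)$ be the length of the longest path from an input to the node $a$. For a gate $a$, define the affine function

$$e_a(x)=\lambda\big(c_a-\tilde c(t_{l(a)})\big)-1-\kappa\sum_{a'\to a}u_{a'} ,$$

where the sum is over the predecessors of $a$.

**The loss.** Let $\psi(r)=\int_0^r\min\{1,\max\{0,q\}\}\,dq$. For $j\le 2n$ define

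$$\varphi_j(o)=\max\Big\{0,\ \max_{\sigma':\,\sigma'_j=0}\langle\omega(\sigma'),o\rangle-\frac{\mu AN}{16}\Big\},\qquad \Pi_j(o)=\min_{o'}\Big\{\mu A\,\varphi_j(o')+\tfrac12\|o-o'\|^2\Big\}.$$

As a Moreau envelope, $\Pi_j$ is nonnegative, convex and 1-smooth, and its gradient lies in $[-3\mu A,3\mu A]^N$. Both $\Pi_j$ and its gradient vanish wherever $\varphi_j$ does.

An example is $z=(j,s)$, uniform on $\{1,\dots,2n\}\times\{-1,0,1\}$. With $a$ ranging over gates, its loss is

$$\begin{aligned}\tilde f(x;j,s)={}&\sum_k\psi(L-r_{j,k})+\sum_a\psi(L-c_a)+\mathbf 1_{s=0}\sum_a\big[\psi(L-y_a)+\psi(L-y_a^+)+\psi(L-y_a^-)\big]\\&+\mathbf 1_{s\ne0}\sum_a\psi\big(sw_a+e_a(x)\big)+\mu\sum_{a\text{ output}}\psi(u_a-o_a-K_1\mu A)+\Pi_j(o).\end{aligned}$$

We call the terms of the first line *push terms*. The second line consists of *gate terms*, *transfer terms* and the *penalty*.

**Lemma 2.** *The loss $\tilde f$ is nonnegative, convex and 30-smooth, with $\|\nabla\tilde f\|_\infty\le2$. For some $D=CA\sqrt N$, we have $\|\nabla\tilde f\|\le D$, and all the losses vanish at a common point of norm at most $D$.*

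*Proof.* Nonnegativity and convexity are clear. Treat each $u_j$ and $o_a$ as a single variable, which is legitimate because they are unit linear forms on disjoint blocks. Each gate or transfer term involves at most nine variables, with coefficients of size at most one. Each variable occurs in at most three such terms. Their sum is therefore 27-smooth. The push terms together add one, as does the penalty.

Outside the output blocks, each partial derivative has size at most $1+\max\{2\kappa,\mu\}\le2$, and there are $O(N)$ such coordinates. Inside the output blocks it has size at most $(\mu+3\mu A)/\sqrt M$. This proves both gradient bounds.

Take $r_{j,k}=c_a=y_a^\pm=L$, $y_a=2L$ and $o_{a,k}=L/\sqrt M$. Then $w_a=0$ and $e_a\le\lambda L-\kappa L\le0$. Also $u_a=o_a$ at output gates, and $\varphi_j(o)=0$ by (3). So every term vanishes. This point has norm $O(A\sqrt N)$. □

Until the last step of the proof, we study the run **with the penalty removed**. Write $(j_t,s_t)=z_{i_t}$. Every coordinate stays in $[-2A,2A]$, so each push term that is present contributes exactly $-1$ to the gradient. Define

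$$\pi_t=\mathbf 1_{s_t=0},\qquad q_{a,t}=s_t\,\psi'\big(s_tw_a(x_t)+e_a(x_t)\big),\qquad Q_{a,t}=(1-\theta_t)Q_{a,t-1}+\theta_tq_{a,t}^2,$$

with $Q_{a,0}=0$. The *ideal signals* of inputs and gates are

$$\tilde u_j(t)=\sqrt M\,X_t\big[(-\mathbf 1_{j_k=j})_k\big],\qquad \tilde u_a(t)=X_t[-\pi]-\tfrac12\big(X_t[-\pi+q_a]+X_t[-\pi-q_a]\big).$$

**Lemma 3.** *All ideal signals are nonnegative and non-decreasing. For every gate $a$,*

$$\tilde u_a(t+1)-\tilde u_a(t)\ge c\,\eta_T\,\pi_tQ_{a,t-1}\qquad(2\le t\le T), \tag{5}$$

$$\Big|e_a(x_t)-\Big(\lambda\big(\tilde c(t)-\tilde c(t_{l(a)})\big)-1-\kappa\sum_{a'\to a}\tilde u_{a'}(t)\Big)\Big|\le1. \tag{6}$$

*For every output gate, $|u_a(x_t)-\tilde u_a(t)|\le K_1\mu A$.*

*Proof.* Let $\bar m_t$ and $\bar v_t$ be the momentum and second moment of the sequence $\pi$. Since $\pi_tq_{a,t}=0$, both sequences $-\pi\pm q_a$ have second moment $\bar v_t+Q_{a,t}\le1$. Their momenta average to $-\bar m_t$. Hence

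$$\tilde u_a(t+1)-\tilde u_a(t)=\eta_t\bar m_t\big(p(\bar v_t)-p(\bar v_t+Q_{a,t})\big)\ge0 .$$

Now (5) follows from $\bar m_t\ge(1-\beta_1)\pi_t$, $Q_{a,t}\ge(1-\theta_2)Q_{a,t-1}$, and $-p'\ge c$ on $[0,1]$. The input signals are non-decreasing because their defining gradients are nonpositive.

The true gradients differ from the ideal ones only through the terms that read a signal or a clock. The difference is at most $2\kappa/\sqrt M$ for $r_{j,k}$, and at most $\lambda$ for a clock. At a non-output gate it is at most $2\kappa$ for the reference and $\kappa$ for each twin. By (4), the left side of (6) is at most $(1+\rho)A(\lambda^2+6\kappa^2)\le1$.

At an output gate the differences are at most $\mu$ for the reference and $\mu/2$ for each twin. The last claim follows from (4). □

**The good event.** For adapted variables $Y_t\in[0,1]$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\sum_t(\frac12\mathbb E[Y_t\mid\text{past}]-Y_t)$ is a supermartingale. So on a fixed time interval, with probability at least $1-T^{-6}$,

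$$\sum_tY_t\ge\tfrac12\sum_t\mathbb E[Y_t\mid\text{past}]-6\log T. \tag{7}$$

Here the past includes $S$. Let $\mathcal G$ be the event that:

1. each value of $s$ occurs in at least a quarter of the sample;
2. every training example is drawn before time $t_0$;
3. for every gate and every time interval, (7) holds both for $Y_t=\pi_tQ_{a,t-1}$ and for $Y_t=\mathbf 1\{s_t=\operatorname{sgn}w_a(x_t)\}$, where $\operatorname{sgn}0=1$.

These fail with probability at most $3e^{-cn}$, $ne^{-(t_0-1)/n}$ and $O(NT^{-4})=O(1/T)$, respectively. Hence $\Pr(\mathcal G)\ge1/2$. We work on $\mathcal G$ from now on.

**Lemma 4.** *Let $I'\ge I$ and $2\le t'\le T-2I'$. If $e_a(x_t)\ge1$ for $t'\le t<t'+I'$, then*

$$\tilde u_a(t'+2I')\ge c\,\tau I'^2/T^{3/2},$$

*where $c$ does not depend on $c_2$.*

*Proof.* In the given interval, $s_t=\operatorname{sgn}w_a(x_t)$ implies $q_{a,t}^2=1$. By (7), this happens at least $I'/8-6\log T\ge I'/16$ times. Because $\theta$ is non-increasing, each such time $t$ contributes at least

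$$\theta_t\sum_{k=0}^{I'-1}(1-\theta_t)^k=1-(1-\theta_t)^{I'}\ge\tfrac12\min\{1,I'\theta_T\}\ge\frac{\tau I'}{2T}$$

to the sum $\sum_{k=t'}^{t'+2I'-2}Q_{a,k}$. A second use of (7) gives

$$\sum_{t'<t<t'+2I'}\pi_tQ_{a,t-1}\ge\frac{\tau I'^2}{256\,T}-6\log T\ge\frac{\tau I'^2}{512\,T},$$

since $\tau I^2/T\ge cT^{3/4}$. Now sum (5). □

Let $\sigma_j=1$ if $j$ occurs in the sample, and $\sigma_j=0$ otherwise. The *value* of a node is its value in the circuit on input $\sigma$.

**Lemma 5.** *A node $a$ of value 0 has $\tilde u_a\equiv0$. A node $a$ of value 1 has $\kappa\tilde u_a(t_{l(a)+1})\ge\lambda A$. If it is a gate, it also has $e_a(x_t)\ge1$ for all $t\ge t_{l(a)}+I$.*

*Proof.* We use induction on $l(a)$. An input of value 0 is never drawn. An input $j$ of value 1 is drawn before $t_0$, so

$$\kappa\tilde u_j(t_1)\ge\kappa\sqrt M\,h\ge cT^{1/4}\ge\lambda A.$$

Let $a$ be a gate with $l(a)=l$. Suppose first that it has value 0, so some predecessor $a'$ has value 1. For $t\le t_l$, (6) gives $e_a(x_t)\le0$. For $t\ge t_l$ the same holds, because $\kappa\tilde u_{a'}(t)\ge\lambda A\ge\lambda\tilde c(t)$. As long as the twins are equal, we therefore have $q_{a,t}=0$, and they receive equal gradients. So they remain equal, $q_a\equiv0$, and $\tilde u_a\equiv0$.

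Suppose next that $a$ has value 1. All its predecessors have zero ideal signal. For $t\ge t_l+I$, (6) gives $e_a(x_t)\ge\lambda Ih-2=1$. Lemma 4 with $t'=t_l+I$ and $I'=I$ yields

$$\kappa\tilde u_a(t_{l+1})\ge c\,\tau\,T^{1/4}/\log^2T .$$

By the hypothesis on $\tau$, this is at least $\lambda A=O(\log T)$. □

*Proof.* (**Proof of Theorem 1**) We first locate the vector $o$. The gradient of each $o_{a,k}$ lies in $[-\mu/\sqrt M,0]$, so $0\le o_a(x_t)\le\mu A_t$. If the output gate $a$ has value 0, Lemmas 3 and 5 show that its transfer term is never active. Then $o_a\equiv0$.

If it has value 1, apply Lemma 4 with $t'=t_{H+1}$ and $I'=\lfloor\delta T/2\rfloor$. This gives $\tilde u_a(t)\ge c_1\tau A$ for $t\ge T_1:=\lceil3\delta T\rceil$, with $c_1$ independent of $c_2$. Choose $c_2=\min\{1/2,\ c_1/(4K_1+2)\}$. For $t\ge T_1$, the argument of the transfer term is then at least

$$c_1\tau A-(2K_1+1)\mu A\ge c_1\tau A/2\ge1 .$$

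From time $T_1$ on, the gradient of $o_{a,k}$ is thus exactly $-\mu/\sqrt M$. Its momentum converges geometrically to this value, and its factor $p$ is at least $1-\rho/M$. Therefore, for all $t$,

$$0\le \mu A_t-o_a(x_t)\le\mu(A_{T_1}+C)\le4\sqrt\delta\,\mu A=\mu A/50 .$$

The entries of $\omega$ have size at most 3. So for all $t$ and $\sigma'$,

$$\big|\langle\omega(\sigma'),\ o(x_t)-\mu A_t\Phi(\sigma)\rangle\big|\le\mu AN/16. \tag{8}$$

We now restore the penalty. If $\sigma_j=1$, every $\sigma'$ in the definition of $\varphi_j$ differs from $\sigma$. By (3) and (8), $\varphi_j(o(x_t))=0$. So the penalty of every training example has zero gradient along the run. By induction on $t$, the runs with and without the penalty coincide on $\mathcal G$. Each of the other $O(N)$ terms is $O(A)$ at every iterate. By convexity, the training loss at $\hat x$ is $O(NA)$.

Next let $\sigma_j=0$, which holds for at least half of all $j$. Both $A_T$ and

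$$A^{-1}\sum_t\eta_tA_t=\Big(A^2-\sum_t\eta_t^2\Big)\Big/(2A)$$

are at least $3A/8$. Taking $\sigma'=\sigma$ in (8) gives $\varphi_j(o(\hat x))\ge\mu AN/16$ for either output. The function $\varphi_j$ is $3\sqrt N$-Lipschitz. So every $o'$ satisfies $\|o'-o(\hat x)\|\ge\mu A\sqrt N/96$ or $\varphi_j(o')\ge\mu AN/32$. Hence $\Pi_j(o(\hat x))\ge c\mu^2A^2N$, and the population loss is at least $c\tau^2D^2$.

Finally, carry out the construction with $\eta/30$ in place of $\eta$, and set

$$f(x;z)=\frac{\tilde f(Dx;z)}{30D^2},\qquad\epsilon=\frac4{\rho\,(30D)^2}.$$

By Lemma 2, this problem is admissible and realizable. If $x_t$ is the run on $f$ with parameter $\eta$, then $Dx_t$ is the run analyzed above. Thus $F(\hat x)\ge c\tau^2$ and $F_S(\hat x)\le CNA/D^2\le C/\sqrt T$. The dimension is $O(NM)=O(nT^4)$. □

## B Generalization of Nostalgic Adam: proof of Theorem 2

We may assume that $n$ is large, since the excess risk is always at most $1+A$. Put $D_t=\eta_tP_t$, with $P_0=I$ and $\eta_0=\eta$. The norms $\|q\|_t^2=\langle q,P_t^{-1}q\rangle$ are uniformly equivalent to the Euclidean norm. From $\|v_t-v_{t-1}\|_\infty\le\rho\epsilon\theta_t$ and (2),

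$$\|P_t^{\pm1}-P_{t-1}^{\pm1}\|\le C\theta_t,\qquad\|q\|_t^2\le(1+C\theta_t)\|q\|_{t-1}^2,\qquad\|D_t-D_{t-1}\|\le Ct^{-3/2}.$$

We remove the momentum by a standard change of variable (see Chen et al. [2019]). Let $\nu=\beta_1/(1-\beta_1)$ and $\xi_t=x_t-\nu D_{t-1}m_{t-1}$. Then

$$\xi_{t+1}=\xi_t-D_tg_t+\nu(D_{t-1}-D_t)m_{t-1},\qquad\|\xi_t-x_t\|\le Ct^{-1/2}. \tag{9}$$

The proof rests on four lemmas.

**Lemma 6.** *Suppose that nonnegative numbers satisfy $w_{t+1}+a_t\le(1+k_t)w_t+e_t\sqrt{w_t}+f_t$ for $t\ge s$, with $\sum k_t\le C$. Then, with sums over $s\le i\le t$,*

$$w_{t+1}+\sum a_i\le C'\Big(w_s+\big(\textstyle\sum e_i\big)^2+\sum f_i\Big).$$

*Proof.* Let $w^*=\max_{s\le i\le t+1}w_i$. Unrolling the recursion bounds both the left side and $w^*$ by $e^C(w_s+\sqrt{w^*}\sum e_i+\sum f_i)$. Solve for $w^*$ and substitute. □

Define

$$\ell(x;z)=f(x;z)-f(x^*;z)-\langle\nabla f(x^*;z),x-x^*\rangle .$$

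This function is nonnegative, convex and 2-Lipschitz, and $\mathbb E_z\ell(x;z)=F(x)-F(x^*)$. Let $\ell_S$ be its sample mean. Put $q_t=\mathbb E\ell_S(x_t)$ and $R=\log T+T/n$.

**Lemma 7.** *Under (2), for $1\le s\le t\le T$,*

$$\mathbb E\|\xi_t-x^*\|^2+\sum_{k\le T}\eta_kq_k\le CR,\qquad q_t\le\frac{CR\log T}{\sqrt t},\qquad\mathbb E\|\xi_t-\xi_s\|^2\le CR\log T\cdot\frac{t-s}{s}.$$

*Proof.* Let $u$ be a point determined by $S$ and the indices drawn before time $t$. Put $w_t=\mathbb E\|\xi_t-u\|_{t-1}^2$. By convexity,

$$\langle x_t-u,\nabla F_S(x_t)\rangle\ge\ell_S(x_t)-\ell_S(u)+\langle\nabla F_S(x^*),x_t-u\rangle .$$

Also $\mathbb E\|\nabla F_S(x^*)\|^2\le1/n$. Expanding (9) therefore gives

$$w_{t+1}+2\eta_t\big(q_t-\mathbb E\ell_S(u)\big)\le(1+C\theta_t)w_t+C\big(t^{-3/2}+(tn)^{-1/2}\big)\sqrt{w_t}+C/t. \tag{10}$$

With $u=x^*$, Lemma 6 proves the first claim.

Now take $u=x_s$. Then $w_s\le C/s$, and $w_t\le CR$ by the first claim. So the right side of (10) is at most $w_t+CR/t$. Summing,

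$$\mathbb E\|\xi_{t+1}-x_s\|^2+2\sum_{k=s}^t\eta_k(q_k-q_s)\le CR\,\frac{t-s+1}{s}. \tag{11}$$

We apply the suffix argument of Shamir and Zhang [2013], in the form of Lin et al. [2016]. Let $S_j=\frac1j\sum_{k=t-j+1}^t\eta_kq_k$. Since $\eta_k$ decreases and $q_k\ge0$, (11) gives, for $j<\lceil t/2\rceil$,

$$S_j-S_{j+1}\le\frac1{j(j+1)}\sum_{k=t-j}^t\eta_k(q_k-q_{t-j})\le\frac{CR}{jt}.$$

The first claim gives $S_{\lceil t/2\rceil}\le CR/t$. Hence $\eta_tq_t=S_1\le CR\log T/t$, which is the second claim. Inserting this bound for $q_s$ in (11), and using (9), proves the third. □

Let $n_0=\lfloor n/2\rfloor$. Consider two runs, one of them primed, that use the same indices and whose first $n_0$ steps coincide. Their samples and schedules may differ, but both schedules satisfy (2). Write $\Delta$ for unprimed minus primed, and put $\zeta_t=\xi_t-\xi'_t$.

Let $\chi_t\in\{0,1\}$ equal 1 whenever the runs use different examples at step $t$, and put $h_t=(1-\chi_t)\|\Delta g_t\|$. Let $U_t$ be any upper bound on $\|\Delta P_s\,q\|$ for $s\in\{t-1,t\}$ and $q\in\{g'_t,m'_{t-1}\}$. Define

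$$e_t=\Delta D_t\,g'_t-\nu(\Delta D_{t-1}-\Delta D_t)m'_{t-1},\qquad W_t=\|\zeta_t\|_{t-1}^2+K_0\eta_t^2\|\Delta m_{t-1}\|^2 .$$

Then $\|e_t\|\le C\eta_tU_t$ and $W_{n_0+1}=0$.

**Lemma 8.** *For a suitable constant $K_0$ and all $t>n_0$, we have $\|\Delta x_t\|\le C(\sqrt{W_t}+\eta_tU_t)$ and*

$$W_{t+1}+\eta_th_t^2\le(1+C\theta_t+Ct^{-2})W_t-2\langle\zeta_t,P_t^{-1}e_t\rangle+C\chi_t\eta_t\sqrt{W_t}+C\eta_t^2(U_t^2+\chi_t).$$

*Proof.* By the definition of $\xi_t$,

$$\|\zeta_t-\Delta x_t\|\le C\eta_t(\|\Delta m_{t-1}\|+U_t),$$

which gives the first claim. By (9),

$$\zeta_{t+1}=\zeta_t-D_t\Delta g_t+\nu(D_{t-1}-D_t)\Delta m_{t-1}-e_t .$$

Expand the square. The product of $\zeta_t$ with the momentum term is at most $Ct^{-2}\|\zeta_t\|^2+\eta_t^2\|\Delta m_{t-1}\|^2$. Thus

$$\begin{aligned}\|\zeta_{t+1}\|_t^2\le{}&(1+C\theta_t+Ct^{-2})\|\zeta_t\|_{t-1}^2-2\eta_t\langle\zeta_t,\Delta g_t\rangle-2\langle\zeta_t,P_t^{-1}e_t\rangle\\&+C\eta_t^2\big(\|\Delta g_t\|^2+\|\Delta m_{t-1}\|^2+U_t^2\big).\end{aligned}$$

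If $\chi_t=1$, then $|\langle\zeta_t,\Delta g_t\rangle|\le2\|\zeta_t\|$. If $\chi_t=0$, convexity and smoothness give $\langle\Delta x_t,\Delta g_t\rangle\ge h_t^2$, and so

$$-2\eta_t\langle\zeta_t,\Delta g_t\rangle\le-2\eta_th_t^2+C\eta_t^2\big(h_t^2+\|\Delta m_{t-1}\|^2+U_t^2\big).$$

We also have $\|\Delta m_t\|^2\le\beta_1\|\Delta m_{t-1}\|^2+\|\Delta g_t\|^2$ and $\|\Delta g_t\|^2\le h_t^2+4\chi_t$. Choose $K_0$ so large that $K_0(1-\beta_1)$ absorbs all multiples of $\eta_t^2\|\Delta m_{t-1}\|^2$. Since $t>n_0$ is large, the remaining term $C\eta_t^2h_t^2$ is at most $\eta_th_t^2$. □

**Lemma 9.** *Assume the hypotheses of Theorem 2(a), with $\gamma\ge5/4$. Fix $i_1,\dots,i_{n_0}$ and an index $j$ not among them. Let the two runs have the same schedule, and fixed samples that differ only at $j$. Then for $t\le T$,*

$$\mathbb E\|\Delta x_t\|\le C\Lambda\sqrt T/n,$$

*where $\Lambda=1$ if $\gamma>5/4$ and $\Lambda=(T/n)^C$ if $\gamma=5/4$.*

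*Proof.* Take $\chi_t=\mathbf 1_{i_t=j}$, and let $G_\infty=\sqrt{\rho\epsilon}$. Then

$$\|\Delta v_t\|\le\|\Delta v_{t-1}\|+2G_\infty\theta_t\|\Delta g_t\|.$$

Moreover, $\|\Delta P_t\,q\|\le G_\infty\|\Delta v_t\|/(2\epsilon)$ whenever $\|q\|_\infty\le G_\infty$. So we may take

$$U_t=\rho\sum_{n_0<s\le t}\theta_s(h_s+2\chi_s).$$

Lemmas 8 and 6, applied to each path, give

$$\|\Delta x_t\|+\Big(\sum_{n_0<s\le t}\eta_sh_s^2\Big)^{1/2}\le C\sum_{n_0<s\le t}\eta_s(U_s+\chi_s). \tag{12}$$

Put $y_t=\mathbb EU_t+1/n$, so that $y_{n_0}=1/n$. The right side of (12) has expectation at most $C\sqrt t\,y_t$. For $n_0\le t<t'\le2t$, the Cauchy–Schwarz inequality now gives

$$y_{t'}-y_t\le\frac Cn\sum_{t<s\le t'}\theta_s+C\Big(\sum_{t<s\le t'}\frac{\theta_s^2}{\eta_s}\Big)^{1/2}\sqrt{t'}\,y_{t'}\le C_1\sqrt{\frac{t'-t}t}\;t^{5/4-\gamma}\,y_{t'} .$$

Choose $c\le1$ with $C_1\sqrt c\le1/2$, and let $n_{k+1}=\lfloor(1+c)n_k\rfloor$. Then

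$$y_{n_{k+1}}\le y_{n_k}\exp\big(n_k^{5/4-\gamma}\big).$$

The $n_k$ grow geometrically. If $\gamma>5/4$, the exponents have a bounded sum. If $\gamma=5/4$, time $T$ is reached after $O(\log(2T/n))$ blocks. In both cases $y_T\le C\Lambda/n$, and (12) completes the proof. □

*Proof.* (**Proof of Theorem 2(a)**) Condition on $i_1,\dots,i_{n_0}$. Let $J$ be the set of indices not among them, so $|J|\ge n/2$. For $j\in J$, let $\hat x^{(j)}$ be the output when $z_j$ is replaced by an independent copy. It has the same law as $\hat x$ and is independent of $z_j$. By Lemma 9,

$$\mathbb EF(\hat x)-F(x^*)=\mathbb E\ell(\hat x^{(j)};z_j)\le\mathbb E\ell(\hat x;z_j)+C\Lambda\sqrt T/n .$$

Average over $j\in J$, use $\ell\ge0$, and remove the conditioning. This gives

$$\mathbb EF(\hat x)-F(x^*)\le2\,\mathbb E\ell_S(\hat x)+C\Lambda\sqrt T/n .$$

By Lemma 7 and convexity, $\mathbb E\ell_S(\bar x_T)\le CR/\sqrt T$ and $\mathbb E\ell_S(x_T)\le CR\log T/\sqrt T$. □

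*Proof.* (**Proof of Theorem 2(b)**) Let the primed run use the same sample, but set its $\theta_t$ to zero for $t>n_0$. Its preconditioner stays at $P=P_{n_0}$. Part (a) applies to this run, so its excess risk is $\tilde O(n^{-1/2})$. Smoothness gives

$$F(\hat x)-F(x^*)\le2\big(F(\hat x')-F(x^*)\big)+\|\hat x-\hat x'\|^2 .$$

In Lemma 8 we may take $\chi_t=0$ and $U_t=C\sum_{n_0<s\le T}\theta_s=\tilde O(\bar\tau)$. It therefore suffices to show, for $n_0<t\le T$, that $\mathbb EW_t=\tilde O(\bar\tau^2)$ in the realizable case and $\mathbb EW_t=\tilde O(\bar\tau+1/n)$ in general.

Put $a_t=(P^{-1}-P_{t-1}^{-1})\zeta_t$. This vector is determined before $i_t$ is drawn, and $\|a_t\|\le\tilde O(\bar\tau)\sqrt{W_t}$. Since $\theta_t\le\bar\tau/t$,

$$P_t^{-1}e_t=\eta_t(P^{-1}-P_{t-1}^{-1})Pg'_t+\tilde O(\bar\tau t^{-3/2}).$$

Lemma 8 becomes

$$W_{t+1}\le(1+C\theta_t+Ct^{-2})W_t-2\eta_t\langle a_t,Pg'_t\rangle+\tilde O(\bar\tau t^{-3/2})\sqrt{W_t}+\tilde O(\bar\tau^2/t). \tag{13}$$

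*Realizable case.* Here $\ell=f$ almost surely, and $\|\nabla f\|^2\le2f$. By Lemma 7, both $\mathbb EF_S(x'_t)$ and $\mathbb E\|g'_t\|^2$ are $\tilde O(n^{-1/2})$ for $t>n_0$. Let $G_t^2=\mathbb E\|\nabla F_S(x'_t)\|^2$. By (9) and smoothness,

$$\mathbb EF_S(\xi'_{t+1})\le\mathbb EF_S(\xi'_t)-\eta_t\mathbb E\langle\nabla F_S(\xi'_t),P\nabla F_S(x'_t)\rangle+C\eta_t^2\,\mathbb E\|g'_t\|^2+Ct^{-3/2}.$$

The expected inner product is at least $cG_t^2-C/t$. Sum over $t>n_0$, using $F_S\ge0$ and $\mathbb EF_S(\xi'_{n_0+1})=\tilde O(n^{-1/2})$. We obtain $\sum_t\eta_tG_t^2=\tilde O(n^{-1/2})$, and hence

$$\Big(\sum_{n_0<t\le T}\eta_tG_t\Big)^2\le A\sum_{n_0<t\le T}\eta_tG_t^2=\tilde O(1).$$

Conditioning on the past gives $|\mathbb E\langle a_t,Pg'_t\rangle|\le\tilde O(\bar\tau)\,G_t\sqrt{\mathbb EW_t}$. Take expectations in (13) and apply Lemma 6. The result is $\mathbb EW_t=\tilde O(\bar\tau^2)$.

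*General case.* Lemma 7 gives the preliminary bound $\mathbb EW_t=\tilde O(1)$. By (9), $\eta_kPg'_k=\xi'_k-\xi'_{k+1}+O(k^{-3/2})$. Summing (13) therefore yields

$$\mathbb EW_t\le\tilde O(\bar\tau+1/n)+2\,\mathbb E\sum_{n_0<k<t}\Xi_{k,k+1},\qquad\text{where }\ \Xi_{s,u}=\langle a_s,\xi'_u-\xi'_s\rangle .$$

We estimate this sum by bisection, as in the theory of Young integrals [Young, 1936]. For $n_0<s\le u\le T$, we have $\|P_{u-1}^{-1}-P_{s-1}^{-1}\|\le C\bar\tau(u-s)/n$. Together with Lemma 7 for both runs, this gives

$$\mathbb E\|\xi'_u-\xi'_s\|^2=\tilde O\Big(\frac{u-s}n\Big),\qquad\mathbb E\|a_u-a_s\|^2=\tilde O\Big(\bar\tau^2\,\frac{u-s}n\Big).$$

The single term $\Xi_{n_0+1,t}$ has expectation $\tilde O(\bar\tau)$. Splitting an interval $[s,u]$ at an integer midpoint $r$ changes the sum by

$$\Xi_{s,r}+\Xi_{r,u}-\Xi_{s,u}=\langle a_r-a_s,\ \xi'_u-\xi'_r\rangle,$$

whose expectation is $\tilde O(\bar\tau(u-s)/n)$. So each round of bisection changes the expected sum by $\tilde O(\bar\tau)$. After $O(\log T)$ rounds, all intervals have length one. Thus $\mathbb EW_t=\tilde O(\bar\tau+1/n)$. □

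## References

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *COLT*, 2021.

S. An and X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *COLT*, 2019.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. In *ICLR*, 2019.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

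V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

H. Huang, C. Wang, and B. Dong. Nostalgic Adam: Weighing more of the past gradients when designing the adaptive learning rate. arXiv:1805.07557, 2018.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. In *COLT*, 2023.

J. Lin, L. Rosasco, and D.-X. Zhou. Iterative regularization for learning with convex loss functions. *JMLR*, 17, 2016.

H. Nguyen, H. Pham, S. J. Reddi, and B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970, 2022.

A. Orvieto, J. Kohler, and A. Lucchi. The role of memory in stochastic optimization. arXiv:1907.01678, 2019.

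S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 117, 1957.

S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. In *NeurIPS*, 2017.

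L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. In *CVPR*, 2019.
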